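# Lower bounds for multipoint phase recovering of biharmonic waves on a ray

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scattered biharmonic wave is the sum of a Helmholtz part and an exponentially decaying modified Helmholtz part. We study how well their far-field patterns in a direction $\hat x$ can be found, under an a priori bound, from the exact modulus of the total field at $N$ points of the ray through $\hat x$, at distances between $t$ and $4t$. For fixed $N\ge2$ and a non-forward direction, the best worst-case error for the Helmholtz part is of exact order $t^{-N/2}$, provided that the dimension is three or $N$ is even. Hence the known $2n$-point formulas have the optimal rate. For the modified Helmholtz part, the error stays bounded below if $N\le(1-\varepsilon)kt/\log t$, where $k$ is the wave number. When $\hat x$ is not orthogonal to the incident direction, $(1+\varepsilon)kt/\log t$ points suffice in three dimensions, through an explicit linear formula. In two dimensions $(2+\varepsilon)kt/\log t$ points suffice if $\hat x$ is also non-forward.

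**Keywords**: biharmonic wave equation, phase retrieval, multipoint formulas, lower bounds, optimal recovery.

## 1 Introduction

Flexural waves in a thin plate are governed by the biharmonic wave equation. Their scattered field splits into a propagating part $u_H$ and an evanescent part $u_M$ [1]. When only intensities are measured, one would like to recover both far-field patterns $u_H^\infty$ and $u_M^\infty$ from as few values as possible.

For the Helmholtz equation, Novikov [6] found a two-point formula for the far-field pattern. In [8] he obtained formulas of higher order that use $2n$ intensities on a ray; in three dimensions their error at distance $t$ is $O(t^{-n})$. Related multipoint formulas for phased data and for equally spaced points are given in [7, 10], and recent two-point formulas in [11, 12]. Uniqueness from the intensity on a whole ray is proved in [5, 9].

Cheng and Xu [2] carried the multipoint method over to biharmonic waves. They recover $u_H^\infty$ with error $O(t^{-n})$ from $2n$ points in dimensions two and three. They also give $2n$-point formulas for $u_M^\infty$. These take $u_H$ as known, and the authors observe that any error in $u_H$ is multiplied by about $e^{kt}$. To our knowledge, no lower bound has been proved for any of these problems.

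This paper gives two answers to the question of how far the formulas of [2] can be improved. Below, $d$ is the incident direction and $\hat x$ is the direction of the ray.

Firstly, let $N$ be fixed and $\hat x\ne d$. For any sufficiently large radii $r_1,\dots,r_N$ we construct two obstacles with the same $N$ intensities. Their values of $u_H^\infty(\hat x)$ differ by at least $c(r_1\cdots r_N)^{-1/2}$, and their values of $u_M^\infty(\hat x)$ differ by at least $c$ (Theorem 3.3). Thus the number $2n$ cannot be reduced, and the assumption that $u_H$ is known cannot be dropped from any formula with a fixed number of points. In three dimensions the rate $t^{-N/2}$ is also attained for odd $N\ge3$ (Theorem 3.5). For example, three points give $t^{-3/2}$.

Secondly, we let $N$ grow and find the cost of recovering $u_M^\infty$ without knowing $u_H$. The critical number of points is
$$N_*(t)=\frac{kt}{\log t}.$$
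With $(1-\varepsilon)N_*$ points the worst-case error stays bounded below, even if the phase is measured and the points are chosen adaptively (Theorem 4.1). In three dimensions, for $\hat x\cdot d\neq0$, a formula that is linear in $(1+\varepsilon)N_*$ intensities has error $O(1/t)$ (Theorem 4.3). So in three dimensions the loss of phase doubles the number of points needed for $u_H^\infty$, but costs nothing at leading order for $u_M^\infty$. In two dimensions, for $\hat x\cdot d\ne0,1$, we locate the threshold between $N_*$ and $2N_*$ (Theorem 4.4). These results for growing $N$ concern all radiating fields obeying an a priori bound. The examples behind them are produced by complex potentials rather than by obstacles.

Several ideas are borrowed. The worst-case framework is that of [15]. The use of Blaschke products in optimal recovery goes back to [13], and Lemma 3.1 is a polynomial version of the matrix products of Potapov [14]. Lemma 3.2 is an approximation of Foldy type [4]. Sampling at radii with prescribed interference phase comes from [6, 8].

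Section 2 fixes the setting and describes radiating solutions on a ray. Section 3 treats a fixed number of points and Section 4 a growing number. Section 5 lists what remains open.

## 2 Problem Formulation and Preliminaries

Let $m\in\{2,3\}$, $k>0$, $d,\hat x\in\mathbb S^{m-1}$ and $u^i(x)=e^{ikx\cdot d}$. Put
$$\gamma=\frac{m-1}2,\qquad \mu=\hat x\cdot d,\qquad \omega=k(1-\mu).$$
A solution of $\Delta v+\kappa^2v=0$ is called radiating if $\kappa=k$ and it satisfies the Sommerfeld condition, or if $\kappa=ik$ and it decays. Its *profile* is the function $r^\gamma e^{-i\kappa r}v(r\hat x)$ of the variable $s=1/r$.

Fix $R,M_0>0$ and write $\|v\|=\max_{|x|=R}|v|$. Let $\mathcal U$ be the set of fields $u=u^i+u_H+u_M$, continuous in $|x|\ge R$, such that $u_H$ and $u_M$ are radiating solutions in $|x|>R$ with $\kappa=k$ and $\kappa=ik$, respectively, and $\|u_H\|+\|u_M\|\le M_0$. The total field of any obstacle in the ball $B_R$ belongs to such a class. We denote the profiles of $u_H$ and $u_M$ by $F$ and $G$, so that $F(0)=u_H^\infty(\hat x)$ and $G(0)=u_M^\infty(\hat x)$.

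For $X\in\{H,M\}$ define
$$E_X(N,t)=\inf_{r_1,\dots,r_N\in[t,4t]}\ \sup\big\{|u_X^\infty(\hat x)-\tilde u_X^\infty(\hat x)|:\ u,\tilde u\in\mathcal U,\ |u(r_j\hat x)|=|\tilde u(r_j\hat x)|\text{ for all }j\big\}.$$
Every reconstruction rule based on such data has worst-case error at least $E_X/2$. Conversely, for given radii, choosing any field of $\mathcal U$ that fits the data gives an error no larger than the supremum.

Constants $c,C>0$ may depend on $m,k,R,M_0,d,\hat x$. In Section 3 they may also depend on $N$.

On the ray, the intensity $I=|u^i+u_H|^2$ satisfies
$$I=1+2r^{-\gamma}\operatorname{Re}(e^{i\omega r}F)+r^{-2\gamma}|F|^2,\qquad |u|^2=I+O(r^{-\gamma}e^{-kr}).\tag{2.1}$$
For two fields it follows that
$$r^\gamma(I-\tilde I)=2\operatorname{Re}\big[(e^{i\omega r}+r^{-\gamma}\overline B)(F-\tilde F)\big],\qquad B=(F+\tilde F)/2.\tag{2.2}$$

We need a form of the Atkinson expansion that is uniform in the number of terms. Set $W_\kappa(\xi)=(1+i\xi/(2\kappa))^{\gamma-1}$, $W=W_k$, and
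$$(\mathcal Lg)(s)=\int_0^\infty e^{-z}z^{\gamma-1}g(sz)\,dz=r^\gamma\int_0^\infty e^{-r\xi}\xi^{\gamma-1}g(\xi)\,d\xi,\qquad s=1/r.$$
Note that $\mathcal L\xi^j=\Gamma(j+\gamma)s^j$, and that $W_\kappa=1$ when $m=3$.

**Lemma 2.1.** *Let $\kappa\in\{k,ik\}$.*

*(a) There is $r_*$ such that every radiating solution $v$ in $|x|>R$ has, for $r\ge r_*$, the profile $\mathcal L(W_\kappa p)$, where $p=\sum p_j\xi^j$ and $|p_j|\le C^{j+1}\|v\|/j!$.*

*(b) For every polynomial $p$ there is a radiating solution $v$ in $\mathbb R^m\setminus\{0\}$ with profile $\mathcal L(W_\kappa p)$. It satisfies $|\partial^\alpha v|\le C_\alpha\sum_jC^jj!\,|p_j|$ for $R/2\le|x|\le R$.*

*Proof.* Let $Z_n=H_n^{(1)}$ for $m=2$ and $Z_n=h_n^{(1)}$ for $m=3$. Let $\phi_\kappa$ be the multiple of $Z_0(\kappa|x|)$ with far-field pattern $1$. Then
$$\Gamma(\gamma)\phi_\kappa(r\hat x)=\int_0^\infty e^{(i\kappa-\xi)r}\xi^{\gamma-1}W_\kappa(\xi)\,d\xi .$$
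This is elementary for $m=3$ and is Hankel's integral for $m=2$ [17, §7.2]. For (b), take $v=\Gamma(\gamma)\,p(i\kappa-\hat x\cdot\nabla)\phi_\kappa$ and use the real analyticity of $\phi_\kappa$ away from the origin.

For (a), separation of variables gives $v(r\hat x)=\sum_{n\ge0}a_nZ_n(\kappa r)$ with
$$|a_n|\le\frac{(2n+2)\|v\|}{|Z_n(\kappa R)|}\le \frac{C^{n+1}\|v\|}{n!}.$$
The recurrence relations give $i^nZ_n(\kappa r)=T_n((i\kappa)^{-1}\partial_r)Z_0(\kappa r)$, where $T_n$ is the Chebyshev polynomial for $m=2$ and the Legendre polynomial for $m=3$. Hence $p$ is a fixed multiple of $\sum a_ni^{-n}T_n(1+i\xi/\kappa)$. Since $|T_n(z)|\le(2|z|+1)^n$, we have $|p(\xi)|\le C\|v\|e^{C|\xi|}$. This justifies termwise integration for large $r$, and Cauchy's estimate bounds $p_j$. ∎

On $[0,\infty)$ we have $|W_\kappa|\le1$, and all derivatives of $W_\kappa$ are bounded. Moreover, $|\mathcal L(W_\kappa\xi^j)|\le2\Gamma(j+\gamma)(2/|r|)^j$ when $\operatorname{Re}r\ge|r|/2$. After enlarging $r_*$, we obtain three properties.

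* **(P1)** The profile is smooth on $[0,1/r_*]$, and its $l$-th derivative is bounded by $C_l\|v\|$.
* **(P2)** As a function of $r$, it is holomorphic and bounded by $C\|v\|$ for $|r|\ge r_*$, $\operatorname{Re}r\ge|r|/2$. Dropping the terms $j\ge L$ of $p$ changes it there by at most $C(C/|r|)^L\|v\|$.
* **(P3)** For $m=3$ it is holomorphic in $s$ and bounded by $C\|v\|$ for $|s|\le1/r_*$.

For a polynomial $p$ put $\|p\|_\rho=\sum|p_j|\rho^j$. This norm is submultiplicative. Given $n$ and $t$, put
$$\varrho=\frac nt,\qquad [f]=\max_{0\le l<n}\ \sup_{0<s\le1/t}\frac{|f^{(l)}(s)|}{t^l\,l!}.$$
A divided difference $f[s_0,\dots,s_l]$ is an average of $f^{(l)}/l!$ over the convex hull of the nodes. Newton's formula therefore shows that the interpolation polynomial $\Pi f$ at any $n$ distinct nodes in $(0,1/t]$ satisfies
$$\|\Pi f\|_{1/t}\le2^n[f].\tag{2.3}$$

**Lemma 2.2.** *Let $1\le K\le n$ and $\varrho\le k/2$, and let $p$ be a polynomial of degree at most $n$. Let $W^{[K]}$ and $V^{[K]}$ be the Taylor polynomials of degree less than $K$ of $W$ and $1/W$ at $0$. Then:*

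*(a) $C^{-n}\|p\|_\varrho\le\|\mathcal Lp\|_{1/t}\le C^n\|p\|_\varrho$.*

*(b) $\|W^{[K]}-1\|_\varrho\le\frac12$ and $\|V^{[K]}-1\|_\varrho\le\frac12$.*

*(c) If $g=(W-W^{[K]})p$ or $g=(WV^{[K]}-1)p$, then*
$$[\mathcal Lg]+\max_{|r-2t|\le t}|\mathcal Lg(1/r)|\le C^n\varrho^K\|p\|_\varrho .$$

*Proof.* Part (a) holds because $C^{-n}\le\Gamma(j+\gamma)n^{-j}\le C^n$ for $j\le n$. Part (b) holds because the $l$-th Taylor coefficients of $W^{\pm1}$ have modulus at most $(2k)^{-l}$.

For (c), consider the convex set of $\xi\in\mathbb C$ within distance $k$ of $[0,\infty)$. There $|1+i\xi/(2k)|\ge\frac12$, so Taylor's formula bounds both $|W-W^{[K]}|$ and $|WV^{[K]}-1|$ by $2(|\xi|/k)^K$. Hence
$$|g(\xi)|\le\beta(1+|\xi|/\varrho)^{2n},\qquad \beta=2(\varrho/k)^K\|p\|_\varrho .$$
For $0<s\le1/t$, Cauchy's estimate with radius $\varrho$ gives $|g^{(l)}(sz)|/l!\le\beta\varrho^{-l}(2+z/n)^{2n}$. Since $2+x\le6e^{x/6}$, it follows that
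$$[\mathcal Lg]\le\beta\int_0^\infty e^{-z}z^{\gamma-1}(2+z/n)^{3n}\,dz\le C^n\beta .$$
On the disc we have $\operatorname{Re}r\ge t$ and $|r|\le3t$. There the second expression for $\mathcal L$ is bounded by three times the same integral. ∎

## 3 Optimal accuracy with a fixed number of points

The exponent $N/2$ comes from the following lemma.

**Lemma 3.1.** *Let $s_1,\dots,s_N\in(0,1]$ and $\zeta_1,\dots,\zeta_N\in\mathbb C$. There is a complex polynomial $q$ of degree at most $N$ with*
$$\operatorname{Re}(\zeta_jq(s_j))=0\ \text{ for all }j,\qquad\|q\|_1\le2^N,\qquad|q(0)|\ge(s_1\cdots s_N)^{1/2}.$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. We construct real $2\times2$ matrix polynomials $A_j$, starting from $A_0=\mathrm{Id}$. The real linear functional $v\mapsto\operatorname{Re}(\zeta_jA_{j-1}(s_j)v)$ vanishes on some line. Let $P_j$ be the orthogonal projection onto that line, and set
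$$A_j(s)=A_{j-1}(s)\big(P_j+(s-s_j)(\mathrm{Id}-P_j)\big).$$
By induction, $\operatorname{Re}(\zeta_jA_N(s_j)v)=0$ for all $j$ and $v$. Each factor has two coefficients, both of norm at most $1$, and has determinant $s-s_j$. So $|\det A_N(0)|=s_1\cdots s_N$, and some unit vector $v$ satisfies $|A_N(0)v|\ge(s_1\cdots s_N)^{1/2}$. Take $q=A_Nv$. ∎

We realize this polynomial by obstacles with the boundary condition
$$(\partial_\nu u,\Delta u)=(0,0)\quad\text{on }\partial D,\tag{3.1}$$
which is one of the six conditions considered in [2]. It is equivalent to
$$u_H-u_M=-u^i,\qquad \partial_\nu(u_H+u_M)=-\partial_\nu u^i .$$
The solution is unique. Indeed, for zero data, $\int_{\partial D}\overline{u_H}\,\partial_\nu u_H=-\int_{\partial D}\overline{u_M}\,\partial_\nu u_M$ is real. Thus $u_H=0$ by Rellich's lemma [3, Chapter 2], and then $u_M=0$.

Let $\Phi_\kappa(x,y)$ be the radiating fundamental solution, and let $\Phi_\kappa(a)$ be its value at distance $a$. Put $\Lambda_a=2\Phi_{ik}(a)$, which tends to infinity as $a\to0$.

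**Lemma 3.2.** *Let $(y_1,\dots,y_J)$ range over a compact set of configurations of distinct points in $B_{R/2}$. Let $D$ be the union of the balls $B(y_l,a)$, with condition (3.1). For small $a$, the restrictions of $u_H,u_M$ to $|x|=R$ depend continuously on the centers. As $a\to0$,*
$$\Lambda_a\,(u_H,u_M)\to\sum_le^{ikd\cdot y_l}\big(-\Phi_k(\cdot,y_l),\ \Phi_{ik}(\cdot,y_l)\big),$$
*uniformly on $|x|=R$ and uniformly in the centers.*

*Proof.* First take one ball centered at $0$, with data $u_H-u_M=f$ and $\partial_\nu(u_H+u_M)=g$. Norms of data are $L^2$ norms for the normalized surface measure. Let $\lambda_n$ and $\lambda_n'$ be the logarithmic derivatives of $Z_n(kr)$ and $Z_n(ikr)$ at $r=a$. The degree $n$ components of the traces of $u_H$ and $u_M$ are
$$\alpha_n=\frac{g_n+\lambda_n'f_n}{\lambda_n+\lambda_n'},\qquad\beta_n=\alpha_n-f_n.$$

We use the following standard properties of Hankel functions [17].

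* $\operatorname{Re}\lambda_n\le0$ and $\lambda_n'<0$.
* As $a\to0$, we have $\inf_n|\lambda_n'|\to\infty$, $\lambda_0/\lambda_0'\to1$ and $\Phi_k(a)/\Phi_{ik}(a)\to1$.
* $|Z_n(\kappa r)/Z_n(\kappa a)|\le(Ca)^{n+m-2}$ for $n\ge1$ and $r$ in a compact subset of $(0,\infty)$.

Thus $\alpha_n$ and $\beta_n$ are bounded by the data uniformly in $n$, while $\alpha_0=f_0/2+o(1)$ and $\beta_0=-f_0/2+o(1)$ for data of unit norm. Since $\Lambda_aa^{m-1}\to0$, we obtain
$$\Lambda_a(u_H,u_M)=f_0\big(\Phi_k(\cdot,0),-\Phi_{ik}(\cdot,0)\big)+o(1)\|(f,g)\|\tag{3.2}$$
in $C^1$ on compact subsets of $\mathbb R^m\setminus\{0\}$.

For several balls, seek the solution as a sum of such solutions with unknown data $(f^l,g^l)$. By (3.2), the boundary conditions form a linear system whose operator is the identity plus $O(1/\Lambda_a)$. The system depends continuously on the centers. A Neumann series solves it and gives $f_0^l=-e^{ikd\cdot y_l}+o(1)$. The data are smooth, since they are traces of fields that are smooth near the corresponding ball. The claim now follows from (3.2). ∎

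**Theorem 3.3** (Lower bound for fixed $N$). *Let $\hat x\ne d$ and $N\ge1$. There are $c,t_0>0$ and a compact family of obstacles with the following properties. Each obstacle is a union of $2N+4$ disjoint balls with condition (3.1), and its total field lies in $\mathcal U$. For any distinct radii $r_1,\dots,r_N\ge t_0$, two members of the family have total fields $u,\tilde u$ such that $|u(r_j\hat x)|=|\tilde u(r_j\hat x)|$ for all $j$, and*
$$|u_H^\infty(\hat x)-\tilde u_H^\infty(\hat x)|\ge\frac{c}{\sqrt{r_1\cdots r_N}},\qquad|u_M^\infty(\hat x)-\tilde u_M^\infty(\hat x)|\ge c .$$

*Proof.* Put $s_0=0$ and $s_j=1/r_j$. For a pair $(u_H,u_M)$ let
$$\mathcal F(s)=r^\gamma e^{-ikr}(u_H+u_M)(r\hat x)=F(s)+e^{-(1+i)k/s}G(s).$$
This function is smooth and has the same Taylor coefficients at $0$ as $F$. Define two bounded linear maps into $\mathbb C^{N+2}$:
$$\mathcal J=\Big(F(0),\dots,\frac{F^{(N)}(0)}{N!},\,G(0)\Big),\qquad \mathcal J_r=\big(\mathcal F[s_0],\dots,\mathcal F[s_0,\dots,s_N],\,G(0)\big).$$
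By (P1), $|\mathcal J_r-\mathcal J|\le C(\|u_H\|+\|u_M\|)/t_0$, however the radii cluster.

**Step 1: Choosing the centers.** For $y\in B_{R/2}$ let $v(y)=e^{ikd\cdot y}\mathcal J(-\Phi_k(\cdot,y),\Phi_{ik}(\cdot,y))$. Expanding $|r\hat x-y|=s^{-1}(1-2s\,\hat x\cdot y+s^2|y|^2)^{1/2}$ in $s$ shows that
$$v(y)=\big(e^{ik(d-\hat x)\cdot y}P_0(y),\dots,e^{ik(d-\hat x)\cdot y}P_N(y),\ c_1e^{k(\hat x+id)\cdot y}\big),$$
where the $P_j$ are polynomials and $c_1\ne0$.

The $P_j$ are linearly independent. Indeed, a linear relation gives a combination of the first $N+1$ Taylor coefficients that annihilates the profile of $\Phi_k(\cdot,y)$ for all $y$. Apply $(ik+\hat x\cdot\nabla_y)^l$ at $y=0$. The combination then annihilates $\mathcal L(W\xi^l)=\Gamma(l+\gamma)s^l+O(s^{l+1})$ for every $l\le N$, so it is zero.

The five vectors $0$, $\pm ik(d-\hat x)$ and $k(\hat x\pm id)$ are distinct. Exponentials with distinct exponents are independent over the polynomials. Hence $\operatorname{Re}(\lambda\cdot v)$ is constant on $B_{R/2}$ only for $\lambda=0$, which means that the first derivatives of $v$ span $\mathbb C^{N+2}$ over $\mathbb R$. Choose $2N+4$ points $y_l$ and directions $e_l$ such that the vectors $\partial_{e_l}v(y_l)$ form a real basis. After a small perturbation the points are distinct.

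**Step 2: Prescribing the divided differences.** The map $\Theta(\tau)=\sum_lv(y_l+\tau_le_l)$ is a local diffeomorphism at $\tau=0$. By Brouwer's theorem, there are a small closed ball $\mathcal B\subset\mathbb R^{2N+4}$ and $c_0>0$ with this property: the image of any continuous map on $\mathcal B$ within distance $c_0$ of $\Theta$ contains the ball of radius $c_0$ about $\Theta(0)$.

For $\tau\in\mathcal B$, let $u^\tau$ be the total field for the balls $B(y_l+\tau_le_l,a)$. By Lemma 3.2, we can fix $a$ so small that $u^\tau\in\mathcal U$ and $|\Lambda_a\mathcal J(u^\tau)-\Theta(\tau)|\le c_0/2$. Then we fix $t_0\ge\max(1,r_*)$ so large that $|\Lambda_a\mathcal J_r(u^\tau)-\Theta(\tau)|\le c_0$. The values $\mathcal J_r(u^\tau)$ now cover the ball with center $z_0=\Theta(0)/\Lambda_a$ and radius $c_0/\Lambda_a$, for every choice of the radii.

**Step 3: The two obstacles.** Choose a member $u^0$ of the family with $\mathcal J_r(u^0)=z_0$. Apply Lemma 3.1 with $\zeta_j=e^{ikr_j}\overline{u^0(r_j\hat x)}$. The vector
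$$z=(q[s_0],\dots,q[s_0,\dots,s_N],1)$$
is bounded by a constant depending only on $N$. So, for a small $c$ independent of the radii, there are members $u^\pm$ with $\mathcal J_r(u^\pm)=z_0\pm cz$. Newton's formula gives $\mathcal F^\pm=\mathcal F^0\pm cq$ at $s_0,\dots,s_N$. Therefore
$$|u^+(r_j\hat x)|^2-|u^-(r_j\hat x)|^2=4cr_j^{-\gamma}\operatorname{Re}(\zeta_jq(s_j))=0 .$$
The far-field patterns of the two parts differ by $2cq(0)$ and $2c$, respectively. ∎

**Remark 3.4.** The conclusion persists if $N$ values are also measured on each of finitely many other fixed rays with directions $\hat x_i\ne d$. Append the Taylor coefficients and divided differences for these rays to $\mathcal J$ and $\mathcal J_r$, and use correspondingly more balls. The exponents $\pm ik(d-\hat x_i)$ in Step 1 remain distinct. In Step 3, take the new entries of $z$ to be zero.

We now show that the bound for $u_H^\infty$ is attained. The rate for even $N$ is that of [2, 8]. We include its short proof to have constants that are uniform on $\mathcal U$.

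**Theorem 3.5** (Upper bound for fixed $N$). *Let $\hat x\neq d$ and $n\ge1$. For large $t$,*
$$E_H(2n,t)\le Ct^{-n},\qquad E_H(2n+1,t)\le Ct^{-n-\gamma/2}.$$
*Consequently, $ct^{-N/2}\le E_H(N,t)\le Ct^{-N/2}$ for all $N\ge2$ when $m=3$, and for all even $N$ when $m=2$.*

*Proof.* Fix distinct $\sigma_1,\dots,\sigma_N\in(\frac13,\frac12)$. Since $\omega>0$, we can choose $r_j=t/\sigma_j+O(1)$ with any prescribed values of $\zeta_j=e^{i\omega r_j}$. Suppose that $u,\tilde u\in\mathcal U$ have the same intensities at these radii.

By (P1),
$$t^n(F-\tilde F)(\sigma/t)=Q(\sigma)+O(1/t)\qquad(0\le\sigma\le1).$$
Here $Q$ has degree at most $n$, its coefficient of $\sigma^n$ is $O(1)$, and $Q(0)=t^n(F-\tilde F)(0)$. Write $Q=Q_1+iQ_2$ with real polynomials $Q_1,Q_2$, and put $S=1+\|Q\|_1$ and $\delta=t^{-\gamma/2}$. Then (2.1) and (2.2) give
$$\operatorname{Re}(\zeta_jQ(\sigma_j))=O(\delta^2S).\tag{3.3}$$

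For $N=2n$, take $\zeta_j=1$ at $n$ nodes and $\zeta_j=-i$ at the others. Each of $Q_1,Q_2$ is then $O(\delta^2S)$ at $n$ fixed points and has a bounded coefficient of $\sigma^n$. Hence $S\le C(1+\delta^2S)$, so $Q(0)=O(1)$.

For $N=2n+1$, take $\zeta_j=-i$ at $n-1$ nodes, and let $\Omega(\sigma)$ be the monic polynomial with these zeros. By (3.3),
$$Q_2=\Omega(\sigma)(\beta_0+\beta_1\sigma)+O(\delta^2S)$$
coefficientwise, with $\beta_1=O(1)$. At the other $n+2$ nodes, let $\zeta_j$ be the phase of $1+i\delta/(\sigma_j\Omega(\sigma_j))$. At these nodes (3.3) becomes
$$\sigma\big(Q_1(\sigma)-\delta\beta_1\big)-\delta\beta_0=O(\delta^2S).$$
The left side has degree at most $n+1$, so all its coefficients are $O(\delta^2S)$. Thus $\beta_0=O(\delta S)$ and $\|Q_1\|_1=O(\delta S)$. It follows that $S\le C(1+\delta S)$, so $S=O(1)$ and $Q(0)=O(\delta)$.

The lower bounds follow from Theorem 3.3. ∎

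## 4 The number of points needed for the modified Helmholtz part

In this section the number of points is $O(N_*)$, where $N_*=kt/\log t$. We repeatedly use the following facts. If $n=O(N_*)$, then $C^n$ and $(\log t)^n$ are $e^{o(t)}$, and $\varrho=n/t\to0$. If in addition $K\ge cn$, then $C^n\varrho^K\to0$ for every fixed $C$.

**Theorem 4.1** (Lower bound for growing $N$). *Let $m\in\{2,3\}$, let $\hat x$ be arbitrary, and let $0<\varepsilon<1$. For all large $t$, all $N\le(1-\varepsilon)N_*$ and any radii $r_1,\dots,r_N\ge t$, there is a radiating Helmholtz solution $w_H$ in $\mathbb R^m\setminus\{0\}$ such that $\|w_H\|\le e^{-\varepsilon kt/3}$ and*
$$w=w_H+\phi_{ik}\quad\text{vanishes at }r_1\hat x,\dots,r_N\hat x .$$
*Consequently $E_M(N,t)\ge c$, with $c$ independent of $t$ and $\varepsilon$. The same bound holds if the complex values of $u$ are measured and the radii are chosen adaptively.*

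*Proof.* By adding points, we may assume that there are $n=\lfloor(1-\varepsilon)N_*\rfloor$ distinct radii. Let $G_0$ be the profile of $\phi_{ik}$. The profile of $w_H$ must interpolate
$$f(s)=-e^{-(1+i)k/s}G_0(s)$$
at the nodes $s_j=1/r_j$.

Put $\eta=1/\log t$. On the disc $|s'-s|\le\eta s$ we have $|1/s'-r|\le2\eta r$, so $|f(s')|\le Ce^{-k(1-3\eta)r}$ by (P2). Cauchy's estimate gives
$$\frac{|f^{(l)}(s)|}{t^l\,l!}\le C\Big(\frac r{\eta t}\Big)^le^{-k(1-3\eta)r}.$$
For $l<n$ the right side decreases in $r\ge t$. Hence $[f]\le e^{-kt+o(t)}$.

Let $K=\lceil\varepsilon n/2\rceil$. On polynomials of degree less than $n$, define
$$\mathcal Tp=\mathcal L^{-1}\Pi\mathcal L(WV^{[K]}p)=p+\mathcal L^{-1}\Pi\mathcal L\big((WV^{[K]}-1)p\big).$$
By (2.3) and Lemma 2.2, $\|\mathcal Tp-p\|_\varrho\le C^n\varrho^K\|p\|_\varrho\le\frac12\|p\|_\varrho$ for large $t$. So the equation $\mathcal Tp=\mathcal L^{-1}\Pi f$ has a solution with
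$$\|p\|_\varrho\le C^n[f]\le e^{-kt+o(t)}.$$

The polynomial $P=V^{[K]}p$ has degree less than $n+K\le2n$ and satisfies $\|P\|_\varrho\le2\|p\|_\varrho$. By construction, $\mathcal L(WP)$ equals $f$ at the nodes. Let $w_H$ be the solution given by Lemma 2.1(b) for $P$. Since $(n+K)\log t\le(1-\varepsilon/2)kt+\log t$, we have
$$\sum_jC^jj!\,|P_j|\le(Ct)^{n+K}\|P\|_\varrho\le e^{-\varepsilon kt/2+o(t)}.\tag{4.1}$$
This proves the first assertion.

For a small fixed $c$, the fields $u^i$ and $u^i+cw$ lie in $\mathcal U$. They agree at the measurement points, and their values of $u_M^\infty$ are $0$ and $c$. For an adaptive method, apply the construction to the radii that it selects when the field is $u^i$. It receives the same answers for $u^i+cw$. ∎

**Remark 4.2.** (1) These examples are total fields of scattering problems. Let $\chi$ be smooth, equal to $0$ on $B_{R/2}$ and to $1$ outside $B_R$. For small $c$, the field $u=u^i+c\chi w$ has no zeros in $\overline{B_R}$. It solves $(\Delta^2-k^4+\mathcal V)u=0$ with $\mathcal V=-c(\Delta^2-k^4)(\chi w)/u$. This is a smooth complex potential supported in $\overline{B_R}$, as in the model of [16]. By (4.1) and Lemma 2.1(b), it is $O(c)$ uniformly in $t$.

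(2) If $\mu=0$, then $u^i=1$ on the ray. Since $\phi_{ik}$ is real, the fields $u^i\pm ic\phi_{ik}$ have the same modulus on the whole ray. The assumption $\mu\ne0$ below is therefore necessary.

### 4.1 Three-dimensional case

We predict the Helmholtz intensity near $r=t$ from points beyond $2t$, where $u_M$ is much smaller, and then subtract the prediction. The points are chosen so that the interference phase agrees with a rational function of $s$. A single real interpolation is then enough.

Let $\mu\neq0$. Choose $a=t+O(1)$ with $a\ge t$ and $e^{i\omega a}=1$. Put $b=a+1/k$ and
$$\lambda(s)=\frac{s-1/a}{1/b-1/a}\,\tan\frac{1-\mu}2,\qquad Q(s)=1+\lambda(s)^2 .$$
Call a radius $r$ *admissible* if
$$e^{i\omega r}=\frac{1+i\lambda(1/r)}{1-i\lambda(1/r)},\quad\text{that is,}\quad \omega r-2\arctan\lambda(1/r)\in2\pi\mathbb Z .$$
Both $a$ and $b$ are admissible. If $\omega=0$, every radius is admissible. If $\omega>0$, every interval of length $4\pi/\omega$ in $(0,\infty)$ contains an admissible radius, by the intermediate value theorem.

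So for $n=O(N_*)$ and large $t$, we can choose admissible radii
$$r_j\in\big[2t+(j-1)t/n,\ 2t+(j-\tfrac12)t/n\big],\qquad j=1,\dots,n.$$
Let $L_1,\dots,L_n$ be the Lagrange basis polynomials for the nodes $s_j=1/r_j$. For $r\in\{a,b\}$, set
$$X(r)=\frac{re^{kr}}2\Big(|u(r\hat x)|^2-\sum_{j=1}^nL_j(1/r)\frac{Q(s_j)}{Q(1/r)}\,|u(r_j\hat x)|^2\Big).$$

**Theorem 4.3** (Phase retrieval formula for $u_M^\infty$ without $u_H$, $m=3$). *Let $m=3$, $\mu\ne0$, $\varepsilon>0$ and $n=\lceil(1+\varepsilon/2)N_*\rceil$. As $t\to\infty$, uniformly for $u\in\mathcal U$,*
$$u_M^\infty(\hat x)=e^{ik\mu a}\Big(X(a)+i\,\frac{X(b)-X(a)\cos\mu}{\sin\mu}\Big)+O\Big(\frac1t\Big).\tag{4.2}$$
*In particular, $E_M(N,t)\le C/t$ for $N\ge(1+\varepsilon)N_*$ and large $t$.*

*Proof.* Write $F^*(s)=\overline{F(\bar s)}$. At an admissible radius, $Qe^{\pm i\omega r}=(1\pm i\lambda)^2$. By (2.1), the product $QI$ there equals
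$$A(s)=Q\,(1+s^2FF^*)+s\big((1+i\lambda)^2F+(1-i\lambda)^2F^*\big).$$
The coefficients of $\lambda$ are $O(t^2)$. By (P3), $A$ is therefore holomorphic and $O(t^4)$ on $|s|\le1/r_*$. Hermite's remainder formula on the boundary circle gives
$$\Big|A(s)-\sum_jL_j(s)A(s_j)\Big|\le Ct^4(C/t)^n,\qquad0\le s\le1/t .$$
Since $|s_i-s_j|\ge|i-j|/(18nt)$, on the same interval we have
$$\sum_j|L_j(s)|\le\sum_j\frac{(18n)^{n-1}}{(j-1)!\,(n-j)!}\le C^n .$$

At the radii $r_j$ we have $|u|^2-I=O(e^{-2kt})$. At $r\in\{a,b\}$,
$$|u|^2-I=2r^{-1}e^{-kr}\big(\operatorname{Re}(e^{-ik\mu r}u_M^\infty(\hat x))+O(1/t)\big).$$
As $Q\ge1$ on the real axis, these estimates give
$$X(r)=\operatorname{Re}\big(e^{-ik\mu r}u_M^\infty(\hat x)\big)+O(1/t)+O\big(t^5C^n(e^{kt}t^{-n}+e^{-kt})\big).$$
The last term is exponentially small, because $t^{-n}\le e^{-(1+\varepsilon/2)kt}$. Since $k\mu(b-a)=\mu$ and $\sin\mu\ne0$, solving the two equations for $r=a,b$ gives (4.2). ∎

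### 4.2 Two-dimensional case

When $m=2$, the intensity (2.1) contains both integer and half-integer powers of $s$, and the Atkinson series need not converge. We therefore use two families of points and determine the complex profile $F$.

**Theorem 4.4** (Upper bound for $u_M^\infty$, $m=2$). *Let $m=2$, $\mu\notin\{0,1\}$ and $0<\varepsilon<1$. Then $E_M(N,t)\le C/t$ for $N\ge(2+\varepsilon)N_*$ and large $t$.*

*Proof.* Put $\delta=\varepsilon/10$ and
$$n=\lceil(1+4\delta)N_*\rceil,\qquad L=\lceil(1+\delta)N_*\rceil,\qquad K=\lceil\delta N_*\rceil .$$
For large $t$, both $K$ and $n-L-K$ are at least $\delta n/2$, and $2n+2\le(2+\varepsilon)N_*$. The number $\eta\in(0,\frac12]$ will be fixed below, and the constants $C$ do not depend on it.

For each $\zeta\in\{1,i\}$ and $j=1,\dots,n$, choose a radius with $e^{i\omega r}=\zeta$ in the interval
$$\big[2t+(j-1)\eta t/n,\ 2t+(j-\tfrac12)\eta t/n\big].$$
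Add the two radii $t$ and $t+1/k$. Suppose that $u,\tilde u\in\mathcal U$ have the same intensities at all these points.

Regard $h=F-\tilde F$ and $B=(F+\tilde F)/2$ as holomorphic functions of $r$. Put $h^*(r)=\overline{h(\bar r)}$, define $B^*$ likewise, and let
$$\mathfrak m(\theta)=\max_{|r-2t|\le\theta t}|h(r)| .$$

**Step 1: Using the data.** Define
$$A_\zeta=(\zeta+r^{-1/2}B^*)h+(\bar\zeta+r^{-1/2}B)h^* .$$
On $|r-2t|\le t$, the matrix taking $(h,h^*)$ to $(A_1,A_i)$ differs by $O(t^{-1/2})$ from a fixed invertible matrix. Hence $|A_1|+|A_i|$ is comparable to $|h|+|h^*|$.

By (2.1) and (2.2), $A_\zeta=O(e^{-2kt})$ at the $n$ radii belonging to $\zeta$. As in Theorem 4.3, the moduli of the Lagrange polynomials for these radii, now in the variable $r$, sum to at most $C^n$ on $|r-2t|\le\eta t$. Hermite's formula on the circle $|r-2t|=t$ then gives
$$\mathfrak m(\eta)\le C(4\eta)^n\,\mathfrak m(1)+C^ne^{-2kt}.\tag{4.3}$$

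**Step 2: Comparison with a polynomial.** Write $h=\mathcal L(Wp)$ as in Lemma 2.1. Let $p^{[L]}$ be the part of $p$ of degree less than $L$, and put
$$q=\mathcal L(W^{[K]}p^{[L]}),\qquad S=\|q\|_{1/t}.$$
The degree of $q$ is less than $L+K$. Lemma 2.2(a),(b) gives $\|p^{[L]}\|_\varrho\le C^nS$. By (P2) and Lemma 2.2(c),
$$|h(r)-q(1/r)|\le C^n(\varrho^KS+t^{-L})\qquad\text{for }|r-2t|\le t .\tag{4.4}$$
In particular, $\mathfrak m(1)\le2S+C^nt^{-L}$ for large $t$.

The image of the disc $|r-2t|\le\eta t$ under $\sigma=t/r$ contains the disc $|\sigma-\frac12|\le\eta/6$. Cauchy's estimates for $q(\sigma/t)$ therefore give
$$S\le(C/\eta)^{L+K}\max_{|r-2t|\le\eta t}|q(1/r)| .$$
Combining this with (4.3) and (4.4), we obtain
$$S\le C^n\eta^{\,n-L-K}S+(C/\eta)^n\big(\varrho^KS+t^{-L}+e^{-2kt}\big).$$
Fix $\eta$ so that $C\eta^{\delta/2}\le\frac14$. For large $t$, both multiples of $S$ on the right can then be absorbed. This yields
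$$\mathfrak m(1)\le e^{-(1+\delta)kt+o(t)}.\tag{4.5}$$

**Step 3: The two near points.** Let $g=u_M^\infty(\hat x)-\tilde u_M^\infty(\hat x)$. At $r=t$ and $r=t+1/k$ we have $\operatorname{Re}[\overline{(u+\tilde u)}(u-\tilde u)]=0$. Moreover, $u+\tilde u=2e^{ik\mu r}+O(t^{-1/2})$ there, and (4.5) and (P1) give
$$u-\tilde u=r^{-1/2}e^{-kr}\big(g+O(1/t)\big).$$
Thus $|\operatorname{Re}(e^{-ik\mu r}g)|\le Ct^{-1/2}|g|+C/t$ at both radii. Since $\sin\mu\ne0$, it follows that $|g|\le C/t$. ∎

**Remark 4.5.** If the complex values of $u$ are measured, (4.3) follows by interpolating $h$ itself at one family of $n$ radii, with no condition on the phases. One near point then gives $g=O(1/t)$. This argument works for every $\hat x$ and for $m=2,3$. Together with Theorem 4.1, it shows that the threshold for phased data is $(1+o(1))N_*$ in both dimensions.

## 5 Conclusion

For exact data on a non-forward ray, the $2n$-point formulas for $u_H^\infty$ have the best possible worst-case rate, already among obstacles made of finitely many balls. No fixed number of such data recovers $u_M^\infty$. Over the class $\mathcal U$, the number of points needed for $u_M^\infty$ in three dimensions is $(1+o(1))kt/\log t$ when $\hat x\cdot d\ne0$. Formula (4.2) attains this number, but it multiplies noise by $e^{kt+o(t)}$. An amplification of this exponential order is unavoidable, since $u_M$ itself is $O(e^{-kt})$ at the measurement points.

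Three questions are not settled here. In two dimensions, for $\hat x\cdot d\ne0,1$, the phaseless threshold is located only between $N_*$ and $2N_*$. Also in two dimensions, for odd $N\geq3$ and $\hat x\ne d$, the order of $E_H(N,t)$ is located only between $t^{-N/2}$ and $t^{-N/2+1/4}$. Finally, we do not know whether the lower bound for growing $N$ holds within a class of obstacles.

## References

[1] L. Bourgeois and C. Hazard, *On well-posedness of scattering problems in a Kirchhoff–Love infinite plate*, SIAM J. Appl. Math., 80 (2020), pp. 1546–1566.

[2] Y. Cheng and X. Xu, *Asymptotic formulas for phase recovering from phaseless data of biharmonic waves at a fixed frequency*, arXiv:2601.06917 (2026).

[3] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 4th ed., Springer, 2019.

[4] L. L. Foldy, *The multiple scattering of waves. I*, Phys. Rev., 67 (1945), pp. 107–119.

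[5] A. V. Nair and R. G. Novikov, *A holographic uniqueness theorem for the two-dimensional Helmholtz equation*, J. Geom. Anal., 35 (2025), 123.

[6] R. G. Novikov, *Formulas for phase recovering from phaseless scattering data at fixed frequency*, Bull. Sci. Math., 139 (2015), pp. 923–936.

[7] R. G. Novikov, *Multipoint formulas for scattered far field in multidimensions*, Inverse Problems, 36 (2020), 095001.

[8] R. G. Novikov, *Multipoint formulas for phase recovering from phaseless scattering data*, J. Geom. Anal., 31 (2021), pp. 1965–1991.

[9] R. G. Novikov, *A holographic uniqueness theorem*, Proc. Steklov Inst. Math., 325 (2024), pp. 218–223.

[10] R. G. Novikov and V. N. Sivkin, *Fixed-distance multipoint formulas for the scattering amplitude from phaseless measurements*, Inverse Problems, 38 (2022), 025012.

[11] R. G. Novikov and V. N. Sivkin, *A two-point phase recovering from holographic data on a single plane*, Inverse Problems, 42 (2026), 045009.

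[12] R. G. Novikov and V. N. Sivkin, *A two-point phase recovering with spherical wave reference*, arXiv:2608.20301 (2026).

[13] K. Yu. Osipenko, *Optimal interpolation of analytic functions*, Mat. Zametki, 12 (1972), pp. 465–476.

[14] V. P. Potapov, *The multiplicative structure of J-contractive matrix functions*, Trudy Moskov. Mat. Obshch., 4 (1955), pp. 125–236.

[15] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[16] T. Tyni and V. Serov, *Scattering problems for perturbations of the multidimensional biharmonic operator*, Inverse Probl. Imaging, 12 (2018), pp. 205–227.

[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
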